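# Worst-case power on high-dimensional spheres: When is the Bingham test unbiased?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power of the Bingham test of uniformity on the unit sphere of $\mathbb R^p$ is known under several prescribed families of alternatives. We study its smallest power over *all* distributions, and find a transition when $p$ is of the order of the sample size $n$. If $p=o(n)$, the test is asymptotically unbiased, uniformly over all alternatives, at every level $\alpha\le e^{-2}$, and this range of levels is sharp. The worst-case power tends to zero if and only if $p/n\to\infty$. In that regime the test is biased even against rotationally symmetric alternatives, for which we compute the exact worst-case power. The bias then cannot be repaired: every test that matches the Bingham test against Watson alternatives has vanishing worst-case power.

*MSC2020 subject classifications:* Primary 62H11, 62F05; secondary 60E15

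*Keywords:* Directional statistics; Gaussian quadratic forms; High-dimensional statistics; Tests of uniformity; Tight frames; Unbiased tests

## 1. Introduction

Let $\mathbf X_1,\dots,\mathbf X_n$ be a random sample from a distribution $P$ on the unit sphere $\mathcal S^{p-1}$ of $\mathbb R^p$, with $n,p\ge2$. We want to test the null hypothesis that $P$ is uniform, a basic problem of directional statistics [20]. In asymptotic statements, $n\to\infty$ and both $p$ and $P$ may depend on $n$. We write $\mathrm P_0$ and $\mathrm E_0$ for probability and expectation under the null hypothesis.

For axial data, the standard procedure is the Bingham [2] test. With $\mathbf S_n:=n^{-1}\sum_i\mathbf X_i\mathbf X_i'$ and $d_p:=(p-1)(p+2)/2$, its rejection region at nominal level $\alpha$ is

$$Q_n:=\frac{np(p+2)}2\Big(\operatorname{tr}[\mathbf S_n^2]-\frac1p\Big)>\chi^2_{d_p,1-\alpha}.$$

One has $(Q_n-d_p)/\sqrt{2d_p}=\sqrt{(p+2)/(p-1)}\;T_n$, where

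$$T_n:=\frac pn\sum_{i<j}\Big\{(\mathbf X_i'\mathbf X_j)^2-\frac1p\Big\}.$$

When $p\to\infty$, the test thus rejects for $T_n>z_\alpha+o(1)$. Here $z_\alpha:=\Phi^{-1}(1-\alpha)$, and $\Phi$ and $\varphi$ denote the standard normal distribution function and density. Under $\mathrm P_0$, $T_n$ is asymptotically standard normal however fast $p$ grows [23], so the size of the test is asymptotically correct in any dimension.

Non-null results were obtained in [9] for fixed $p$, and by Cutting, Paindaveine and Verdebout [10] for $p\to\infty$. The latter paper considers distributions that are rotationally symmetric about some $\boldsymbol\theta$. Writing $u:=\mathbf X_1'\boldsymbol\theta$, its Proposition 3.1 and Theorem 3.2 show that if

$$\mathrm E[u^4]=o(1/p),\qquad \mathrm E[u^8]=o(n^{2/3}/p^2),\qquad \sqrt{np}\,\big(\mathrm E[u^2]-1/p\big)\to\xi,\tag{1}$$

then $T_n$ converges weakly to $\mathcal N(\xi^2/2,1)$, with convergence of the mean and variance. Later, [18] treated projections of heavy-tailed distributions, and [19] found the detection boundary for Watson alternatives when $p/n\to\infty$. The high-dimensional power of the Rayleigh test was studied in [8].

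Under (1), the worst that can happen is that the test is blind, with limiting power $\alpha$. Can it do worse under other alternatives? Denote its rejection probability by $\beta_{n,p}(P)$ and let

$$\underline\beta_{n,p}:=\inf_P\beta_{n,p}(P),$$

the infimum being over all distributions on $\mathcal S^{p-1}$. We call a sequence of tests $\phi_n$ with $\limsup\mathrm E_0[\phi_n]\le\alpha$ *asymptotically unbiased* if $\liminf_n\inf_P\mathrm E_P[\phi_n]\ge\alpha$. There are two reasons to expect this property here. The discrete counterpart of the Bingham test, Pearson's test with equiprobable cells, is exactly unbiased [7]. Moreover,

$$\mathrm E_P[T_n]=\frac{p(n-1)}2\,\Big\|\mathrm E_P[\mathbf X_1\mathbf X_1']-\frac1p\mathbf I_p\Big\|_F^2\ \ge\ 0\qquad\text{for every }P.\tag{2}$$

To our knowledge, however, $\underline\beta_{n,p}$ has not been studied, even for fixed $p$.

We show that the answer depends on the ratio $p/n$, which plays no role in the null theory. We first derive a Gaussian approximation to the power that is uniform over all distributions when $p=o(n)$ (Section 2). Together with an inequality for Gaussian quadratic forms, it gives asymptotic unbiasedness at all levels $\alpha\le e^{-2}$ (Section 3). We then turn to larger dimensions. We find the least favourable rotationally symmetric alternatives, construct contiguous alternatives that shift $T_n$ to the left in spite of (2), and prove that $\underline\beta_{n,p}\to0$ exactly when $p/n\to\infty$ (Section 4). In that regime, no test can be both unbiased and as powerful as the Bingham test against Watson alternatives (Section 5). A summary closes the paper (Section 6). Proofs are in the appendices.

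## 2. A Gaussian approximation under arbitrary alternatives

Identify the traceless symmetric $p\times p$ matrices, equipped with the Frobenius norm, with $\mathbb R^d$, $d=d_p$. Then

$$\mathbf Y_i:=\sqrt{\frac p{p-1}}\Big(\mathbf X_i\mathbf X_i'-\frac1p\mathbf I_p\Big)$$

is a unit vector of $\mathbb R^d$, and $Q_n=nd\|\bar{\mathbf Y}_n\|^2$. The next result uses nothing else about the $\mathbf Y_i$ (see Appendix A for a proof).

**Proposition 2.1.** *Let $\mathbf Y_1,\dots,\mathbf Y_n$ be i.i.d. unit vectors in $\mathbb R^d$. Put $\mathbf m:=\mathrm E[\mathbf Y_1]$ and $\mathbf M:=\mathrm E[\mathbf Y_1\mathbf Y_1']$, and let $\mathbf G\sim\mathcal N(\sqrt n\,\mathbf m,\mathbf M)$. Then, for $c>0$ and $x\le d+c\sqrt d$,*

$$\Big|\mathrm P\big[nd\|\bar{\mathbf Y}_n\|^2>x\big]-\mathrm P\big[d\|\mathbf G\|^2>x\big]\Big|\le\frac{C}{(n\|\mathbf M\|_F)^{1/17}}\le C\Big(\frac{\sqrt d}n\Big)^{1/17},$$

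*where $C$ depends on $c$ only.*

The proof combines Lindeberg's method with Gaussian anticoncentration, as in [21] and, for U-statistics, [16]. What matters here is the range $d=o(n^2)$, and we have not optimized the exponent. For general vectors, the approximation on centred balls in [14] reaches $d=o(n)$, which would mean $p=o(\sqrt n)$. The gain comes from the constant norm of the $\mathbf Y_i$.

## 3. Unbiasedness results when $p=o(n)$

By Anderson's inequality [1], centring $\mathbf G$ can only decrease $\mathrm P[d\|\mathbf G\|^2>x]$. After centring, $d\|\mathbf G\|^2$ is a weighted sum of $\chi^2_1$ variables whose weights, the eigenvalues of $d\mathbf M$, add up to $d$. We therefore need to know when equal weights give the smallest tail (see Appendix B for the proofs of this section).

**Theorem 3.1.** *Let $d\ge2$ and $x_d:=d+d/\sqrt{d-1}$. Let $Z_1,\dots,Z_d$ be independent standard normal variables, and let $\lambda_1,\dots,\lambda_d\ge0$ have sum $d$. Then*

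$$\mathrm P\Big[\sum_{i=1}^d\lambda_iZ_i^2>x\Big]\ge\mathrm P[\chi^2_d>x]\qquad\text{for all }x\ge x_d.$$

*Moreover, $\alpha_d:=\mathrm P[\chi_d^2>x_d]\ge e^{-2}$, with equality for $d=2$.*

Comparisons of this kind go back to [3]. The two tails cross only once [13], and that paper also studies the location and asymptotics of the crossing point. The tail is Schur-convex in the weights for $x\ge2d$ [24, 25], but this range misses the critical values $d+O(\sqrt d)$. We need an explicit threshold that works in every dimension, and we have not found Theorem 3.1 in the literature. It leads to our first main result.

**Theorem 3.2.** *(i) Let $\alpha\le e^{-2}$ or, more generally, $\alpha\le\alpha_{d_p}$. Then, for a constant $C_\alpha$ depending on $\alpha$ only,*

$$|\underline\beta_{n,p}-\alpha|\le C_\alpha\Big(\frac pn\Big)^{1/17}.$$

*(ii) If $\alpha>e^{-2}$, then $\limsup_n\underline\beta_{n,2}<\alpha$.*

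Thus the Bingham test is asymptotically unbiased along all sequences $p=o(n)$, bounded or not, if and only if $\alpha\le e^{-2}\approx0.135$. If also $p\to\infty$, then Part (i) covers all levels below $\lim_d\alpha_d=1-\Phi(1/\sqrt2)\approx0.24$.

The same proof applies to the Rayleigh statistic $np\|\bar{\mathbf X}_n\|^2$, with $d=p$. For $\alpha\le e^{-2}$, the Rayleigh test is therefore asymptotically unbiased when $p=o(n^2)$. Its worst-case power tends to zero when $p/n^2\to\infty$: if $P$ is uniform on the signed coordinate vectors, the statistic equals $p$ with probability at least $1-n^2/(2p)$.

## 4. Bias results in higher dimensions

We begin with the class $\mathcal R_p$ of all rotationally symmetric distributions on $\mathcal S^{p-1}$, which is the class of [10] without the conditions (1) (see Appendix C for the proofs of this section).

**Theorem 4.1.** *Let $p/n\to\infty$ and $\alpha\in(0,1)$, and put $\lambda_\alpha:=1-(1-\alpha)/\Phi(z_\alpha+1)$. Then*

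$$\inf_{P\in\mathcal R_p}\beta_{n,p}(P)\to1-e^{-\lambda_\alpha}\Phi(z_\alpha+1)<\alpha.$$

*The limit is attained by placing mass $\lambda_\alpha/n$ on the poles $\pm\boldsymbol\theta$ and the rest uniformly on the equator.*

These least favourable alternatives have $\sqrt{np}(\mathrm E[u^2]-1/p)\to\infty$, so they lie far beyond the detection threshold of [10]. They violate the first condition in (1). The bias is nevertheless small: the limit is about $0.0490$ for $\alpha=0.05$.

Without rotational symmetry, the bias is much larger. Fix $t>0$ and put $N:=p+\lceil np/(2t)\rceil$. Let $\mathbf O$ be a Haar-distributed $N\times N$ orthogonal matrix, and let $\mathbf w_1,\dots,\mathbf w_N\in\mathbb R^p$ be the rows of its first $p$ columns. They form a tight frame, since $\sum_k\mathbf w_k\mathbf w_k'=\mathbf I_p$. Let $P_{\mathbf O}$ be uniform on the points $\pm\mathbf w_k/\|\mathbf w_k\|$, and consider the mixture $\bar{\mathrm P}_t:=\mathrm E[P_{\mathbf O}^{\otimes n}]$.

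**Theorem 4.2.** *Let $p/n\to\infty$ and fix $t>0$. Then $\bar{\mathrm P}_t$ is within $o(1)$, in total variation, of a distribution whose density $L_n$ with respect to $\mathrm P_0$ satisfies*

$$\log L_n=-tT_n-\frac{t^2}2+o_{\mathrm P}(1)$$

*under $\mathrm P_0$. In particular, $\bar{\mathrm P}_t$ and $\mathrm P_0$ are mutually contiguous, and $T_n$ converges weakly to $\mathcal N(-t,1)$ under $\bar{\mathrm P}_t$.*

This is compatible with (2). Distinct vectors of a tight frame are slightly closer to orthogonal than independent uniform vectors, which shifts $T_n$ by $-t$. The expectation is restored by ties, which add about $p/n$ to $T_n$ and occur with probability about $tn/p$. When $p/n\to\infty$, ties are too rare to affect the power.

Letting $t$ grow gives one half of our second main result.

**Theorem 4.3.** *For every $\alpha\in(0,1)$, $\underline\beta_{n,p}\to0$ if and only if $p/n\to\infty$.*

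For $p=O(n)$, the worst-case power thus stays away from zero. It can still fall below $\alpha$, however small the ratio $p/n$. At level $0.05$, for instance, the following result shows that the condition $p=o(n)$ of Section 3 cannot be relaxed to $p\le\delta n$.

**Proposition 4.1.** *Let $1-\Phi(2)<\alpha<1/2$ and $\delta>0$. With $p_k:=4^k$, there are sample sizes $n_k\ge p_k/\delta$ such that $\limsup_k\underline\beta_{n_k,p_k}<\alpha$.*

## 5. The price of unbiasedness under Watson alternatives

One may hope to remove the bias by modifying the test while keeping its power against the usual alternatives. Consider the Watson distributions, with density proportional to $\exp(\kappa(\mathbf x'\boldsymbol\theta)^2)$, at concentration

$$\kappa=\kappa_n(\xi):=\frac p2\cdot\frac{\xi}{\xi+\sqrt{n/p}},\qquad\xi>0.$$

For $p=o(n)$, this is the threshold of order $p^{3/2}/\sqrt n$ from [10]. For $p/n\to\infty$, it is the boundary $p/2-\Theta(\sqrt{np})$ from [19]. Let $\pi_n(\phi_n,\xi)$ be the power of a test $\phi_n$ against these alternatives, averaged over a uniform $\boldsymbol\theta$ (see Appendix D for the proofs of this section).

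**Proposition 5.1.** *Let $p/n\to\infty$ and $0<\xi<1/2$. The power of the Bingham test tends to $1-\Phi(z_\alpha-\xi^2/2)$. Any tests $\phi_n$ with $\limsup\mathrm E_0[\phi_n]\le\alpha$ satisfy*

$$\pi_n(\phi_n,\xi)\le\mathrm E_0[\phi_n]+\frac{\xi^2}2\mathrm E_0[\phi_nT_n]+\frac{\sqrt\alpha}2\,\xi^3+o(1).$$

A power gain of order $\xi^2$ thus requires positive correlation with $T_n$, which Theorem 4.2 rules out for unbiased tests.

**Theorem 5.1.** *Let $p/n\to\infty$, and let $\phi_n$ be any tests with $\limsup\mathrm E_0[\phi_n]\le\alpha$.*

*(i) If $\phi_n$ is asymptotically unbiased, then $\limsup\pi_n(\phi_n,\xi)\le\alpha+\sqrt\alpha\,\xi^3/2$ for $0<\xi<1/2$.*

*(ii) If $\liminf\pi_n(\phi_n,\xi)\ge1-\Phi(z_\alpha-\xi^2/2)$ for all small $\xi>0$, then $\inf_P\mathrm E_P[\phi_n]\to0$.*

The limiting power of the Bingham test is $\alpha+\varphi(z_\alpha)\xi^2/2+O(\xi^4)$, so unbiasedness costs the whole leading term of the power gain.

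Part (ii) uses a Neyman–Pearson uniqueness argument. A similar rigidity argument appears in [15] for Frobenius tests of Gaussian covariance matrices with $p\asymp n$. The local parameter there is one-sided. Theorem 4.2 shows that, on the sphere and for $p/n\to\infty$, it can also be negative.

## 6. Wrap up

The Bingham test has the right asymptotic size in every dimension, but its worst-case power changes when $p$ passes $n$, as summarized in Table 1. Below this transition, no sequence of alternatives is rejected less often than the null hypothesis in the limit. Above it, some are almost never rejected, and the same holds for any test that is as powerful against Watson alternatives. We have not determined the exact worst-case power when $p/n$ has a finite positive limit.

**Table 1.** Asymptotic behaviour at levels $\alpha\le e^{-2}$.

| Regime | Worst-case power of the Bingham test | Unbiased test with the same Watson power |
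|---|---|---|
| $p=o(n)$ | tends to $\alpha$ | the Bingham test itself |
| $p\asymp n$ | bounded away from $0$, can be below $\alpha$ | not determined |
| $p/n\to\infty$ | tends to $0$ | none exists |

## Appendix A: Proofs for Section 2

Throughout the appendices, $C$ is a constant that may change from line to line, and $\|\cdot\|$ is the operator norm for matrices.

**Proof of Proposition 2.1.** Put

$$\boldsymbol\Sigma:=\mathbf M-\mathbf m\mathbf m',\qquad s:=\|\mathbf M\|_F,\qquad\varepsilon:=\frac1{ns},\qquad K:=\frac{n\|\mathbf m\|^2}s.$$

Since $\operatorname{tr}[\mathbf M]=1$, we have $d^{-1/2}\le s\le1$, hence $1/n\le\varepsilon\le\sqrt d/n$. Also $\|\boldsymbol\Sigma\|\le\|\boldsymbol\Sigma\|_F\le s$. We must compare $\mathrm P[V>y]$ with $\mathrm P[V^*>y]$, where

$$V:=\varepsilon\sum_{i\ne j}\mathbf Y_i'\mathbf Y_j,\qquad V^*:=\frac{\|\mathbf G\|^2-1}s,\qquad y:=\frac{x/d-1}s\le c.$$

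The means are $\mathrm E[V]=(n-1)K/n$ and $\mathrm E[V^*]=K$. The variances are

$$\operatorname{Var}[V]=\varepsilon^2\big\{2n(n-1)\operatorname{tr}[\boldsymbol\Sigma^2]+4n(n-1)^2\mathbf m'\boldsymbol\Sigma\mathbf m\big\},\qquad\operatorname{Var}[V^*]=2+\frac{4n\,\mathbf m'\mathbf M\mathbf m}{s^2},$$

and both are at most $2+4K$. Chebyshev's inequality gives

$$\max\big(\mathrm P[V\le y],\mathrm P[V^*\le y]\big)\le96/K\qquad\text{if }K\ge\max(4c,1).\tag{3}$$

We may assume $\varepsilon^{-1/17}\ge\max(4c,1)$, the claim being trivial otherwise. Then (3) settles the case $K>\varepsilon^{-1/17}$, so we assume $K\le\varepsilon^{-1/17}$.

Let $\mathbf G_1,\dots,\mathbf G_n$ be i.i.d. $\mathcal N(\mathbf m,\boldsymbol\Sigma)$, independent of the $\mathbf Y_i$, and let $\tilde V:=\varepsilon\sum_{i\ne j}\mathbf G_i'\mathbf G_j$. If $\boldsymbol\zeta$ and $\tilde{\boldsymbol\zeta}$ are independent, each distributed as either $\mathbf Y_1-\mathbf m$ or $\mathbf G_1-\mathbf m$, then

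$$\mathrm E|\boldsymbol\zeta'\mathbf m|^3\le Cs\|\mathbf m\|^3,\qquad\mathrm E\big[(\boldsymbol\zeta'\boldsymbol\Sigma\boldsymbol\zeta)^{3/2}\big]\le Cs^{5/2},\qquad\mathrm E|\boldsymbol\zeta'\tilde{\boldsymbol\zeta}|^3\le Cs^2.\tag{4}$$

For copies of $\mathbf Y_1-\mathbf m$, these follow from $\|\boldsymbol\zeta\|\le2$ together with $\mathrm E[(\boldsymbol\zeta'\mathbf m)^2]\le s\|\mathbf m\|^2$ and $\mathrm E[\boldsymbol\zeta'\boldsymbol\Sigma\boldsymbol\zeta]=\mathrm E[(\boldsymbol\zeta'\tilde{\boldsymbol\zeta})^2]\le s^2$. For Gaussian $\boldsymbol\zeta$, the first two bounds follow from the equivalence of Gaussian moments and $s\le1$. If one of the two vectors is Gaussian, the third bound follows from the second by conditioning on the other vector.

Replace the $\mathbf Y_i$ by the $\mathbf G_i$ one at a time. At step $i$, the statistic depends on its centred $i$th argument $\boldsymbol\zeta$ only through the additive term $2\varepsilon\boldsymbol\zeta'\mathbf W_i$, where $\mathbf W_i:=\sum_{j<i}\mathbf G_j+\sum_{j>i}\mathbf Y_j$. Rosenthal's inequality, applied conditionally on $\boldsymbol\zeta$, and (4) give

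$$n\varepsilon^3\,\mathrm E|\boldsymbol\zeta'\mathbf W_i|^3\le Cn\varepsilon^3\big(n^3s\|\mathbf m\|^3+n^{3/2}s^{5/2}+ns^2\big)\le C(1+K)^{3/2}\varepsilon^{1/2}.$$

The first two moments of $\mathbf Y_i$ and $\mathbf G_i$ agree. Hence Taylor's formula yields, for smooth $\psi$,

$$|\mathrm E\psi(V)-\mathrm E\psi(\tilde V)|\le C\|\psi'''\|_\infty(1+K)^{3/2}\varepsilon^{1/2}.\tag{5}$$

Next, realize $\mathbf G$ as $\mathbf H+Z\mathbf m$, with $\mathbf H:=n^{-1/2}\sum_i\mathbf G_i$ and $Z$ an independent standard normal variable. Then

$$s(V^*-\tilde V)=2Z\,\mathbf m'\mathbf H+Z^2\|\mathbf m\|^2+\frac1n\sum_i\big(\|\mathbf G_i\|^2-1\big).$$

Here $\mathrm E\|\mathbf G_i\|^2=1$, $\operatorname{Var}[\|\mathbf G_i\|^2]\le2s^2$ and $\mathrm E[(\mathbf m'\mathbf H)^2]\le(K^2+K)s^2/n$. Therefore

$$\mathrm E|V^*-\tilde V|\le C(1+K)\varepsilon^{1/2}.\tag{6}$$

Finally, $V^*$ is a quadratic polynomial in Gaussian variables with variance at least $2$. The Carbery–Wright inequality [5] thus gives $\mathrm P[|V^*-y|\le\eta]\le C\eta^{1/2}$. Bound the indicator of $(y,\infty)$ from above and below by smooth functions that agree with it outside $[y-\eta,y+\eta]$ and whose $k$th derivatives are $O(\eta^{-k})$. For $\eta\le1$, (5) and (6) give

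$$|\mathrm P[V>y]-\mathrm P[V^*>y]|\le C\eta^{1/2}+C\eta^{-3}(1+K)^{3/2}\varepsilon^{1/2}.$$

Taking $\eta=\varepsilon^{2/17}$ completes the proof. ∎

## Appendix B: Proofs for Section 3

We first bound the mode of a two-term chi-square sum.

**Lemma B.1.** *Let $a>b>0$ satisfy $a+(d-1)b=d$, and let $g$ be the density of $a\chi_3^2+b\chi^2_{d+1}$, with independent terms. If $x>0$ and $g'(x)\ge0$, then $x\le x_d$.*

**Proof of Lemma B.1.** By convolution, $g(x)$ is proportional to $x^{(d+2)/2}e^{-x/(2b)}F(y_x)$, where

$$F(y):=\int_0^1r^{1/2}(1-r)^{(d-1)/2}e^{yr}\,dr,\qquad y_x:=\frac x2\Big(\frac1b-\frac1a\Big).$$

For $y\ge0$, put $h:=yF'/F$, $v:=d+2+2h$ and $u:=v-2y$. The condition $g'(x)\ge0$ reads $x/b\le v(y_x)$, or equivalently $x/a\le u(y_x)$.

For $y>0$, $y-h(y)$ is the mean of the density proportional to $w^{(d-1)/2}e^{-w}(1-w/y)_+^{1/2}$ on $(0,\infty)$. The last factor decreases in $w$, so this mean is at most $(d+1)/2$. It tends to that value as $y\to\infty$. Hence $u\ge1$ and $u(\infty)=1$. Now

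$$\frac dx=\frac ax+(d-1)\frac bx\ge\rho(y_x),\qquad\text{where }\rho:=\frac1u+\frac{d-1}v,$$

so it suffices to prove $\rho\ge d/x_d$. This holds at both ends, since $\rho(0)=d/(d+2)$, $x_d\ge d+2$ and $\rho(\infty)=1$. It remains to check it at the critical points of $\rho$ in $(0,\infty)$.

The function $F$ solves Kummer's equation $yF''+(\frac{d+4}2-y)F'-\frac32F=0$, which gives $2yh'=3y-hu$. With $A:=1/u$ and $B:=1/v$, so that $\rho=A+(d-1)B$, this becomes

$$v'=3-\frac{(v-d-2)u}{v-u}=\frac{2A+\rho-1}{A-B}.$$

Since $u'=v'-2$, at a critical point of $\rho$ we also have $v'=2A^2/(A^2+(d-1)B^2)$. Equating the two expressions yields

$$1-\rho=\frac{2AB\rho}{A^2+(d-1)B^2}\le\frac\rho{\sqrt{d-1}},$$

that is, $\rho\ge d/x_d$. ∎

**Proof of Theorem 3.1.** By continuity, it suffices to treat $x>x_d$ and weights that are all at least some $\delta\in(0,1)$. Write $R_\lambda:=\sum_i\lambda_iZ_i^2$ and $\Psi(\lambda):=\mathrm P[R_\lambda>x]$. For $i\ne j$, let $g_{ij}$ be the density of $R_\lambda+\lambda_iE+\lambda_j\tilde E$, where $E$ and $\tilde E$ are further independent $\chi^2_2$ variables. These functions are smooth in $x>0$ and in positive weights.

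We use the classical identity (see [24, 25])

$$(\partial_i-\partial_j)\Psi(\lambda)=-2(\lambda_i-\lambda_j)\,g_{ij}'(x).\tag{7}$$

It follows by differentiating $z^{-1}\prod_k(1+2\lambda_kz)^{-1/2}$, the Laplace transform of $1-\Psi$ in $x$.

Let $\lambda$ minimize $\Psi$ over the admissible weights, with $\lambda_1\ge\dots\ge\lambda_d$. If $\lambda_i>\lambda_j$, weight can be moved from $i$ to $j$, so (7) gives

$$g_{ij}'(x)\ge0\qquad\text{whenever }\lambda_i>\lambda_j.\tag{8}$$

Suppose that $\lambda_2>\lambda_d$. Weight can then be moved from $2$ to $1$. By (7) and continuity, this would decrease $\Psi$ if $g_{12}'(x)>0$, even when $\lambda_1=\lambda_2$. Hence $g_{12}'(x)\le0$.

On the other hand, the density $f$ of $R_\lambda+\lambda_dE$ vanishes at $0$. It is unimodal, because gamma convolutions are self-decomposable and self-decomposable laws are unimodal [26]. Consequently,

$$2\lambda_2e^{y/(2\lambda_2)}g_{2d}'(y)=\int_0^yf'(w)e^{w/(2\lambda_2)}\,dw$$

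is first nondecreasing and then nonincreasing in $y$. It vanishes at $0$ and is nonnegative at $x$ by (8). Thus $g_{2d}'\ge0$ on $(0,x]$, and $g_{2d}'$ is not identically zero there. With $r:=\lambda_d/\lambda_1<1$, the identity $\frac{1+2\lambda_dz}{1+2\lambda_1z}=r+\frac{1-r}{1+2\lambda_1z}$ between Laplace transforms gives

$$g_{12}'(x)=r\,g_{2d}'(x)+\frac{1-r}{2\lambda_1}\int_0^xg_{2d}'(x-w)e^{-w/(2\lambda_1)}\,dw>0,$$

a contradiction.

Therefore $\lambda=(a,b,\dots,b)$ with $a\ge b$. If $a>b$, then (8) for $g_{1d}$ contradicts Lemma B.1. So all weights equal $1$, which proves the inequality.

For the last claim, $x_2=4$ gives $\alpha_2=e^{-2}$. With $k=d/2$, the variable $\sqrt k\log(\chi_d^2/d)$ has density

$$t\mapsto\frac{k^{k-1/2}e^{-k}}{\Gamma(k)}\exp\Big(-\sum_{j\ge2}\frac{t^j}{j!\,k^{j/2-1}}\Big).$$

For $t\ge0$, both factors are nondecreasing in $k$, the first because the remainder in Stirling's formula decreases. Also, with $r:=(d-1)^{-1/2}\le1$, we have $\log(x_d/d)=\log(1+r)\le r/\sqrt{1+r}\le d^{-1/2}$. Hence, for $d\ge3$,

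$$\alpha_d\ge\mathrm P\Big[\sqrt k\log(\chi^2_d/d)>\tfrac1{\sqrt2}\Big]\ge\mathrm P\big[\chi_3^2>3e^{1/\sqrt3}\big]=0.148\ldots>e^{-2}.\qquad∎$$

**Proof of Theorem 3.2.** (i) Let $d=d_p$ and $x=\chi^2_{d,1-\alpha}$. Then $x\ge x_d$ by assumption, and $x\le d+\sqrt{2d/\alpha}$ by Chebyshev's inequality. Anderson's inequality and Theorem 3.1 give $\mathrm P[d\|\mathbf G\|^2>x]\ge\alpha$. So Proposition 2.1 yields

$$\beta_{n,p}(P)\ge\alpha-C_\alpha(n\|\mathbf M\|_F)^{-1/17}\ge\alpha-C_\alpha(p/n)^{1/17}\tag{9}$$

for every $P$. The uniform distribution has $\mathbf m=\mathbf 0$ and $d\mathbf M=\mathbf I_d$, so Proposition 2.1 also gives the matching upper bound on $\underline\beta_{n,p}$.

(ii) For $p=2$, we have $d=2$ and $x=-2\log\alpha<4$. The map $\mathbf X_1\mapsto\mathbf Y_1$ is onto the unit circle, so for $t\in(0,1)$ some $P$ has $\mathbf m=\mathbf 0$ and $2\mathbf M=\operatorname{diag}(1+t,1-t)$. Its limiting power is $\Psi(1+t,1-t)$, whose derivative in $t$ is $-4t\,g_{12}'(x)$ by (7). At $t=0$, $g_{12}$ is the $\chi_6^2$ density, which has a positive derivative on $(0,4)$. The limiting power is thus below $\alpha$ for small $t>0$. ∎

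## Appendix C: Proofs for Section 4

**Proof of Theorem 4.1.** Take any sequence of distributions in $\mathcal R_p$. Write $\mathbf X_i=u_i\boldsymbol\theta+(1-u_i^2)^{1/2}\mathbf U_i$, where the $\mathbf U_i$ are i.i.d. uniform on the equator and independent of the $u_i$. Put

$$a_i:=u_i^2,\qquad a_*:=\max_ia_i,\qquad A:=\sum_ia_i,\qquad\Pi:=\frac pn\sum_{i<j}a_ia_j.$$

Expanding the squares gives $T_n=T_n^0+\mu+R$. Here

$$T_n^0:=\frac pn\sum_{i<j}\Big\{(\mathbf U_i'\mathbf U_j)^2-\frac1{p-1}\Big\},\qquad\mu:=\frac p{p-1}\Big\{\Pi-\frac{n-1}nA+\frac{n-1}{2p}\Big\},$$

and, with $b_{ij}:=(1-a_i)(1-a_j)$,

$$R:=\frac pn\sum_{i<j}\Big[2u_iu_jb_{ij}^{1/2}\,\mathbf U_i'\mathbf U_j+(b_{ij}-1)\Big\{(\mathbf U_i'\mathbf U_j)^2-\frac1{p-1}\Big\}\Big].$$

The variable $T_n^0$ is independent of the $u_i$ and asymptotically standard normal. Given the $u_i$, the terms of $R$ are centred and uncorrelated. Since $(1-b_{ij})^2\le a_i+a_j$, the conditional variance of $R$ is at most $C(\Pi+A)/n$. Moreover, $A^2\le a_*A+2n\Pi/p$ implies $A\le a_*+\sqrt{n/p}\,(1+\Pi)$. Hence $R=o_{\mathrm P}(1)(1+\Pi)$ and, for any $\delta>0$,

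$$T_n\ge T_n^0-a_*+\Pi/2-\delta$$

with probability tending to one.

Let $J:=\#\{i:a_i>\delta\}$, which is binomial. Along subsequences, $J$ is asymptotically Poisson or tends to infinity. We have $a_*\le\delta$ if $J=0$, $a_*\le1$ if $J=1$, and $\Pi\ge\delta^2p/n\to\infty$ if $J\ge2$. Letting $\delta\to0$, we obtain

$$\limsup\big(1-\beta_{n,p}(P)\big)\le\sup_{\lambda\ge0}e^{-\lambda}\big\{\Phi(z_\alpha)+\lambda\Phi(z_\alpha+1)\big\}.$$

The supremum is attained only at $\lambda_\alpha>0$, where it equals $e^{-\lambda_\alpha}\Phi(z_\alpha+1)$. In particular, it exceeds the value $1-\alpha$ taken at $\lambda=0$.

For the alternative in the statement, the number $J$ of observations at the poles is asymptotically Poisson with mean $\lambda_\alpha$. On $\{J\le1\}$, we have $\Pi=0$ and $T_n=T_n^0-J+o_{\mathrm P}(1)$. The bound is therefore attained. ∎

**Proof of Theorem 4.2.** We first compare sampling with and without replacement, as in [12]. The $n$ sampled indices are distinct except with probability at most $n^2/(2N)\le tn/p\to0$. Given that they are distinct, Haar invariance shows that the sample is distributed as the normalized rows of the upper-left $n\times p$ block of $\mathbf O$.

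Let $\mathbf Z$ be an $n\times p$ standard Gaussian matrix. Its normalized rows $\mathbf X_i$ have law $\mathrm P_0$ and are independent of its squared row norms $r_i\sim\chi_p^2$. Put $N_1:=N-p$ and $\boldsymbol\Delta:=\mathbf Z\mathbf Z'-p\mathbf I_n$. We use two facts from Lemmas 2.1 and 2.7 of Jiang and Ma [17], who showed that the Gaussian approximation of such blocks breaks down at $np\asymp N$. First, the density of $\sqrt N$ times the block, relative to the law of $\mathbf Z$, is

$$\tilde L_n=K_n\det\big(\mathbf I_n-\mathbf Z\mathbf Z'/N\big)^{(N_1-n-1)/2}e^{\operatorname{tr}[\mathbf Z\mathbf Z']/2}\,\mathbb I\big[\|\mathbf Z\mathbf Z'\|<N\big].$$

Second, since $np=O(N)$, $p/N\to0$ and $pn^3/N^2\to0$,

$$\log K_n=-\frac{np}2-\frac{n(N_1-n-1)}2\log\frac{N_1}N+\frac{n(n+1)}4\log\Big(1+\frac p{N_1}\Big)+o(1).$$

We have $N_1\sim np/(2t)$ and $\|\boldsymbol\Delta\|=O_{\mathrm P}(\sqrt{np})$, the latter by [11]. So, with probability tending to one,

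$$\log\tilde L_n=\frac{n(n+1)p}{4N_1}-\frac{t^2}2+\frac{N_1-n-1}2\log\det\Big(\mathbf I_n-\frac{\boldsymbol\Delta}{N_1}\Big)+\frac{\operatorname{tr}[\boldsymbol\Delta]}2+o(1).$$

Expand the logarithm to second order. The remainder is $O_{\mathrm P}(n\|\boldsymbol\Delta\|^3/N_1^2)=O_{\mathrm P}(\sqrt{n/p})$. Since $\operatorname{tr}[\boldsymbol\Delta]=O_{\mathrm P}(\sqrt{np})$, the terms $n\operatorname{tr}[\boldsymbol\Delta]/N_1$ and $n\operatorname{tr}[\boldsymbol\Delta^2]/N_1^2$ are also $o_{\mathrm P}(1)$. Thus

$$\log\tilde L_n=-\frac{\operatorname{tr}[\boldsymbol\Delta^2]-n(n+1)p}{4N_1}-\frac{t^2}2+o_{\mathrm P}(1).$$

Now write

$$\operatorname{tr}[\boldsymbol\Delta^2]=\sum_i(r_i-p)^2+\frac2p\sum_{i<j}r_ir_j+2\sum_{i<j}(r_ir_j-p^2)\Big\{(\mathbf X_i'\mathbf X_j)^2-\frac1p\Big\}+2np\,T_n.$$

The first three terms have means $2np$, $n(n-1)p$ and $0$. Their variances are $O(np^2)$, $O(n^3p)$ and $O(n^2p)$, all of which are $o(n^2p^2)$. Hence $\tilde L_n=e^{-tT_n-t^2/2}+o_{\mathrm P}(1)$.

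Both $\tilde L_n$ and its weak limit have mean one, so $\tilde L_n$ is uniformly integrable. The density of the normalized rows is $L_n=\mathrm E[\tilde L_n\mid\mathbf X_1,\dots,\mathbf X_n]$, which is then uniformly integrable too. For $B>0$, Jensen's inequality gives

$$\mathrm E\big|L_n-\min(e^{-tT_n-t^2/2},B)\big|\le\mathrm E[(\tilde L_n-B)_+]+o(1).$$

Letting $B\to\infty$ proves the expansion of $L_n$. Le Cam's first and third lemmas give the remaining claims. ∎

**Proof of Theorem 4.3.** If $p/n\to\infty$, Theorem 4.2 gives $\limsup\underline\beta_{n,p}\le1-\Phi(z_\alpha+t)$ for every $t>0$.

Conversely, suppose that $p=O(n)$ and $\beta_{n,p}(P)\to0$ along a subsequence. We derive a contradiction, passing freely to further subsequences. Since power increases with $\alpha$, we may assume $\alpha\le e^{-2}$. In the notation of Appendix A, (9) and (3) force $ns=O(1)$ and $K=O(1)$. As $s\ge1/p$, it follows that

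$$p\asymp n,\qquad s\asymp1/n,\qquad\|\mathbf m\|=O(1/n).$$

Put $\boldsymbol\zeta_i:=\mathbf Y_i-\mathbf m$.

*Case 1: $n\|\boldsymbol\Sigma\|\ge c_0>0$.* Let $\mathbf v$ be a leading unit eigenvector of $\boldsymbol\Sigma$, with sign chosen so that $f:=(\mathbf v'\boldsymbol\zeta_1)_+$ satisfies $\mathrm E[f^2]\ge\|\boldsymbol\Sigma\|/2$. For fixed $\gamma>0$, let $P_\gamma$ have density $(1+\gamma f)/(1+\gamma\mathrm Ef)$ with respect to $P$. The likelihood ratio of the $n$-samples has second moment at most $(1+\gamma^2s)^n=O(1)$, so $\beta_{n,p}(P_\gamma)\to0$ as well.

Since $0\le f\le2$ and $\mathrm Ef\to0$, the parameters of $P_\gamma$ satisfy $s_\gamma\le(1+2\gamma)s$ and, for large $n$, $\mathbf v'(\mathbf m_\gamma-\mathbf m)\ge\gamma c_0/(3n)$. For large $\gamma$, this gives

$$\liminf K_\gamma\ge\frac{(\gamma c_0/3-C)^2}{C(1+2\gamma)},$$

which is unbounded in $\gamma$. This contradicts (3).

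*Case 2: $n\|\boldsymbol\Sigma\|\to0$.* Put $\mathbf W_j:=\sum_{i<j}\boldsymbol\zeta_i$ and $D_j:=\boldsymbol\zeta_j'\mathbf W_j$. Then

$$\frac V{2\varepsilon}=\binom n2\|\mathbf m\|^2+(n-1)\sum_i\mathbf m'\boldsymbol\zeta_i+\sum_jD_j,$$

and the middle term has variance at most $n^3\|\mathbf m\|^2\|\boldsymbol\Sigma\|\to0$. Since the power vanishes, there is a constant $b$ such that $\mathrm P[\sum_jD_j>b]\to0$.

Let $\mathrm E_j$ denote expectation given the first $j$ observations, and let $\sigma_j^2:=\mathrm E_{j-1}[D_j^2]=\mathbf W_j'\boldsymbol\Sigma\mathbf W_j$. The sum $\sum_j\sigma_j^2$ has mean $\binom n2\operatorname{tr}[\boldsymbol\Sigma^2]$, which we may assume tends to some $\sigma^2\in(0,\infty)$. Its variance is at most $C(n^3\|\boldsymbol\Sigma\|s^2+n^4\|\boldsymbol\Sigma\|^2s^2)\to0$. Together with Doob's inequality for the submartingale $(\sigma_j^2)$, this gives

$$\sum_j\sigma_j^2=\sigma^2+o_{\mathrm P}(1),\qquad\max_j\sigma_j^2=o_{\mathrm P}(1).\tag{10}$$

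Given $\boldsymbol\zeta_j$, the variable $D_j$ is a sum of independent centred terms, with total variance at most $\nu_j:=n\boldsymbol\zeta_j'\boldsymbol\Sigma\boldsymbol\zeta_j\le4n\|\boldsymbol\Sigma\|$. These terms lie in $[-C/n,4]$, because $\mathbf Y_i'\mathbf Y_j\ge-1/(p-1)$. By Bennett's inequality, a sum of independent centred terms bounded above by $B$, with variance at most $\nu$, exceeds $x$ with probability at most $(e\nu/(Bx))^{x/B}$. Fix $\gamma>0$, and apply this for $x\ge2B$ to $D_j$ with $B=4$ and to $-D_j$ with $B=1/(2\gamma)$. We get

$$\sum_j\mathrm E\Big[D_j^2\,\mathbb I\big[D_j\notin[-1/\gamma,8]\big]\Big]\le C_\gamma\sum_j\mathrm E[\nu_j^2]\le C_\gamma n^3\|\boldsymbol\Sigma\|s^2\to0.\tag{11}$$

Let $\tilde D_j:=D_j\mathbb I[-1/\gamma\le D_j\le8]$ and $c_j:=\mathrm E_{j-1}[e^{\gamma\tilde D_j}]$, and consider the mean-one martingale $H_j:=\prod_{i\le j}(e^{\gamma\tilde D_i}/c_i)$. By (11), $\sum_j|\mathrm E_{j-1}\tilde D_j|=o_{\mathrm P}(1)$, and $\tilde D_j=D_j$ for all $j$ with probability tending to one. Using (10), (11) and the inequality $e^x\ge1+x+x^2/3$ for $x\ge-1$, we obtain $\sum_j\log c_j\ge\gamma^2\sigma^2/3+o_{\mathrm P}(1)$. For $\gamma$ large enough, it follows that

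$$H_n\le\exp(\gamma b-\gamma^2\sigma^2/4)\le1/2$$

with probability tending to one.

Let $\tau$ be the largest $j\le n$ with $\sum_{i\le j}\sigma_i^2\le2\sigma^2$. This is a stopping time, as the $\sigma_j^2$ are predictable, and $\mathrm P[\tau=n]\to1$. Since $\mathrm E_{j-1}[(H_j/H_{j-1})^2]\le1+C_\gamma\sigma_j^2$, we have $\mathrm E[H_\tau^2]\le\exp(2C_\gamma\sigma^2)$. Hence $\limsup\mathrm E[H_\tau]\le1/2$, which contradicts $\mathrm E[H_\tau]=1$. ∎

**Proof of Proposition 4.1.** For $p=4^k$, there are $p/2+1$ orthonormal bases of $\mathbb R^p$ such that $(\mathbf x'\mathbf y)^2=1/p$ for vectors from different bases [4]. Let $P$ be uniform on the resulting $p(p+2)/2$ axes. Then $T_n=(pA_n-B_n)/n$, where $A_n$ counts the pairs of observations on a common axis and $B_n$ those in a common basis.

Let $n^2/p^2\to\lambda\in(0,\infty)$. As in the birthday problem, $A_n$ converges weakly to a Poisson variable $J_\lambda$ with mean $\lambda$. The variable $B_n$ is a sum of pairwise independent indicators with total mean $n(n-1)/(p+2)$, so $B_n/n\to\sqrt\lambda$ in probability. The power therefore tends to $\mathrm P[J_\lambda>\lambda+z_\alpha\sqrt\lambda]$, provided that this threshold is not an integer.

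Take $\lambda_0>\delta^{-2}$ such that $j:=\lambda_0+z_\alpha\sqrt{\lambda_0}$ is an integer. The Edgeworth expansion of the Poisson law [6] gives

$$\mathrm P[J_{\lambda_0}>j]=\alpha-\frac{(4-z_\alpha^2)\varphi(z_\alpha)}{6\sqrt{\lambda_0}}+o(\lambda_0^{-1/2}).$$

Since $0<z_\alpha<2$, this is below $\alpha$ if $\lambda_0$ is large. For $\lambda$ slightly above $\lambda_0$, the threshold lies in $(j,j+1)$, and the limiting power $\mathrm P[J_\lambda>j]$ is still below $\alpha$. ∎

## Appendix D: Proofs for Section 5

**Proof of Proposition 5.1.** Let $\Lambda(w):=\mathrm E_0[e^{w\mathbf X_1'\boldsymbol\theta}]$. The product formula for Bessel functions gives $\log\Lambda(w)=\ell(w^2)$, with $\ell(x):=\sum_k\log(1+x/j_k^2)$, where the $j_k$ are the positive zeros of the Bessel function of order $p/2-1$. Matching the second and fourth moments of $\mathbf X_1'\boldsymbol\theta$ gives

$$\sum_kj_k^{-2}=\frac1{2p},\qquad\sum_kj_k^{-4}=\frac1{2p^2(p+2)}.$$

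Hence $j_k^2\ge p^{3/2}$, the function $\ell$ is concave, $0\le\ell'\le1/(2p)$, and $0\le x/(2p)-\ell(x)\le x^2/(4p^3)$. Integrating $-\ell''$ twice also yields

$$\ell(x)+\ell(y)-\ell(x+y)\ge\frac{xy}{2p^2(p+2)}\Big(1+\frac{x+y}{p^{3/2}}\Big)^{-2}.\tag{12}$$

*A mixture representation.* Let $(w,\mathbf X_1)$ have joint density proportional to $\exp(wu-w^2/(4\kappa))$, where $u=\mathbf X_1'\boldsymbol\theta$. Then $\mathbf X_1$ has the Watson distribution. Given $w$, it has density $e^{wu}/\Lambda(w)$ relative to the uniform law. Given $\mathbf X_1$, the variable $w$ is $\mathcal N(2\kappa u,2\kappa)$.

Put $\sigma^2:=\xi p^{3/2}/\sqrt n$, so that $1/(2\kappa)=1/p+1/\sigma^2$. The density of $w/\sigma$ is symmetric and proportional to $\varphi(z)e^{-r_n(z)}$, with $0\le r_n(z)\le\xi^2z^4/(4n)$. All its moments therefore converge to the standard normal ones.

Now $2\kappa\sim p$, $\mathrm E[w^2]=2\kappa+4\kappa^2\mathrm E[u^2]$, and $\mathrm E[u^{2k}]\le\mathrm E[w^{2k}]/(2\kappa)^{2k}=O((np)^{-k/2})$. So the conditions (1) hold. This gives the limiting power of the Bingham test, and shows that $T_n$ has mean $\xi^2/2+o(1)$ and bounded variance under these alternatives.

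*A truncated likelihood ratio.* Let $w_1,\dots,w_n$ be the latent variables of the sample, and let $\Omega:=\{\sum_iw_i^4\le4\xi^2p^3\}$. Since $p^{-3}\sum_iw_i^4\to3\xi^2$ in probability, $\mathrm P[\Omega]\to1$. Averaging over the $w_i$ and a uniform $\boldsymbol\theta$, define

$$L:=\mathrm E_{\boldsymbol\theta,w}\Big[\mathbb I[\Omega]\prod_i\frac{e^{w_i\mathbf X_i'\boldsymbol\theta}}{\Lambda(w_i)}\Big].$$

By the above,

$$\pi_n(\phi_n,\xi)=\mathrm E_0[\phi_nL]+o(1),\qquad\mathrm E_0[L]\to1,\qquad\mathrm E_0[LT_n]\to\xi^2/2.\tag{13}$$

Denote an independent copy of $(\boldsymbol\theta,w_1,\dots,w_n)$ by tildes. Put $\rho:=\boldsymbol\theta'\tilde{\boldsymbol\theta}$ and $\eta:=p^{-3}\sum_iw_i^2\tilde w_i^2$. Then

$$\mathrm E_0[L^2]=\mathrm E\Big[\mathbb I[\Omega\cap\tilde\Omega]\exp\sum_i\big\{\ell(w_i^2+\tilde w_i^2+2\rho w_i\tilde w_i)-\ell(w_i^2)-\ell(\tilde w_i^2)\big\}\Big].$$

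By concavity, the exponent is at most $-D+2\rho\sum_iw_i\tilde w_i\ell'(w_i^2+\tilde w_i^2)$, where

$$D:=\sum_i\big\{\ell(w_i^2)+\ell(\tilde w_i^2)-\ell(w_i^2+\tilde w_i^2)\big\}\ge0.$$

Averaging over the signs of the $w_i$, with $\cosh x\le e^{x^2/2}$, bounds the exponential by $\exp(-D+\eta p\rho^2/2)$. On $\Omega\cap\tilde\Omega$, we have $\eta\le4\xi^2<1$. The even moments of $\sqrt p\,\rho$ are at most the standard normal ones, so

$$\mathrm E_0[L^2]\le\mathrm E\big[\mathbb I[\Omega\cap\tilde\Omega]\,e^{-D}(1-\eta)^{-1/2}\big].$$

We have $\eta\to\xi^2$ and $\max_i(w_i^2+\tilde w_i^2)/p^{3/2}\to0$ in probability. Thus (12) gives $D\ge\xi^2/2+o_{\mathrm P}(1)$. As the integrand is bounded,

$$\limsup\mathrm E_0[L^2]\le e^{-\xi^2/2}(1-\xi^2)^{-1/2},$$

an expression familiar from the Gaussian spiked model with unknown scale [22].

*Conclusion.* Using (13), $\mathrm E_0[T_n]=0$ and $\mathrm E_0[T_n^2]\to1$, we get

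$$\limsup\mathrm E_0\Big[\Big(L-1-\frac{\xi^2}2T_n\Big)^2\Big]\le e^{-\xi^2/2}(1-\xi^2)^{-1/2}-1-\frac{\xi^4}4\le\frac{\xi^6}4.$$

For the last inequality, the middle expression divided by $\xi^6$ is a power series with nonnegative coefficients, whose value at $\xi=1/2$ is $0.217\ldots$. The result now follows from (13) and the Cauchy–Schwarz inequality, since $\mathrm E_0[\phi_n^2]\le\alpha+o(1)$. ∎

**Proof of Theorem 5.1.** It suffices to argue along subsequences on which $(\phi_n,T_n)$ converges weakly under $\mathrm P_0$, say to $(\phi,Z)$. Then $Z$ is standard normal, $0\le\phi\le1$ and $\mathrm E[\phi]\le\alpha$. Both $L_n$ and $T_n$ are uniformly integrable under $\mathrm P_0$. So Theorem 4.2 and Proposition 5.1 give, for $t>0$ and $0<\xi<1/2$,

$$\limsup\,\inf_P\mathrm E_P[\phi_n]\le\mathrm E\big[\phi\,e^{-tZ-t^2/2}\big],\tag{14}$$

$$\limsup\pi_n(\phi_n,\xi)\le\mathrm E[\phi]+\frac{\xi^2}2\mathrm E[\phi Z]+\frac{\sqrt\alpha}2\xi^3.\tag{15}$$

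(i) Unbiasedness and (14) imply $\mathrm E[\phi(e^{-tZ-t^2/2}-1)]\ge0$ for all $t>0$. Dividing by $t$ and letting $t\to0$ gives $\mathrm E[\phi Z]\le0$. The claim then follows from (15).

(ii) Letting $\xi\to0$ in (15) gives first $\mathrm E[\phi]=\alpha$ and then $\mathrm E[\phi Z]\ge\varphi(z_\alpha)=\mathrm E[Z\,\mathbb I[Z>z_\alpha]]$. Hence

$$\mathrm E\big[(\phi-\mathbb I[Z>z_\alpha])(Z-z_\alpha)\big]\ge0.$$

The integrand is nonpositive, so $\phi=\mathbb I[Z>z_\alpha]$ almost surely. The right-hand side of (14) is then $1-\Phi(z_\alpha+t)$, and $t$ is arbitrary. ∎
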